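# The Round Complexity of Fair Selection under Perceived Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

When one group expects less from being selected, a purely meritocratic contest underrepresents it. Celis, Huang, Sohoni and Vishnoi showed that a highly selective contest can shut such a group out entirely. We ask whether an institution can prevent this by filling the same seats through several elimination rounds, each group-blind and decided on merit alone.

It can, and we determine how many rounds it needs as the selection rate $c$ tends to zero. If the rounds test independent abilities, we find this number up to an additive constant for every log-concave ability distribution under which one round fails. It is $\log_2\log(1/c)+O(1)$ for uniform abilities and $\log^*(1/c)+O(1)$ for Gaussian abilities. If Gaussian abilities also have a persistent component, however small, it becomes $(1+o(1))\log_2\log\log(1/c)$. If they are fully persistent, it is $\Theta(\sqrt{\log(1/c)})$.

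Extra rounds can also do harm. We characterize the distributions for which they never hurt or never help, and show that they have no effect exactly when abilities are logistic.

## 1 Introduction

Candidates prepare for a selection process according to what they expect to gain from it. Celis, Huang, Sohoni and Vishnoi [5] model this with a two-group contest. A candidate's score is ability plus costly effort, and one group's valuations are scaled by a factor $\rho<1$. Selectivity magnifies this bias. With uniform valuations and abilities, groups of equal size and $\rho=0.8$, a contest that admits 1% of its applicants admits nobody from the disadvantaged group.

One remedy mentioned in [5, Section 5] is to shortlist more candidates than there are seats and choose among them afterwards. That second step is not analyzed there. It is often another contest: JEE Advanced, the examination used for calibration in [5], itself follows a qualifying examination. Candidates who expect to lose the second contest care less about the first, so the bias reaches the shortlist too. This leads to our question: *with the number of seats fixed, can a sequence of meritocratic contests preserve the representation that a single contest destroys, and how long must the sequence be?*

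**Our contributions.** We chain together copies of the contest of [5], so that the prize in each round is entry to the next.

1. **Equilibrium characterization.** With independent abilities, every choice of pass fractions has a unique equilibrium (Theorem 4.1).
2. **Round complexity.** For thin-tailed abilities, any fixed number of rounds lets the representation ratio vanish as $c\to0$. With unrestricted rounds, the best ratio tends to a constant $\tau^*\in(0,1)$. For every target below $\tau^*$, we determine the number of rounds needed up to an additive constant (Theorem 4.2).
3. **Persistent ability.** For Gaussian abilities, the answer takes three forms, according to whether the correlation between rounds is zero, intermediate or one (Theorem 4.4).
4. **When rounds help.** We find the exact exclusion threshold for the uniform benchmark (Proposition 5.1). We also give a necessary and sufficient condition for splitting a contest to be always safe (Theorem 5.2).

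## 2 Related work

*Strategic selection with two groups.* The closest work is [5], from which we take the stage game and the representation ratio. Its multiplicative bias model follows Kleinberg and Raghavan [12]. Group disparities under strategic effort are also studied in [8, 15], and continuum approximations of contests in [17]. These papers consider one round.

*Elimination contests.* Treating the continuation value as the prize of an early round goes back to Rosen [18]. Konrad and Kovenock [13] let abilities be drawn afresh before each stage. The design literature [9, 11, 16] chooses stages to maximize effort. In particular, Gradstein and Konrad [11] find a borderline Tullock contest in which staging does not affect effort. Our neutrality result concerns who is selected. Its "if" direction is related to the familiar aggregation property of dynamic logit choice (see [10]).

*Screening pipelines.* Fairness in multi-stage selection has been studied with non-strategic candidates [2, 4, 7]. Cohen et al. [6] study agents who manipulate a sequence of classifiers but do not compete for seats. Lagziel and Lehrer [14] show, without effort, that one more noisy test can worsen screening while many tests make it perfect. Proposition 5.3 is a strategic counterpart of the latter fact.

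*Round complexity.* Bounds of order $\log\log n$ and $\log^* n$ arise in parallel maximum finding [19] and best-arm identification [1], where the constraint is a budget of comparisons or samples. Here the constraint comes from incentives. We know of no earlier bound on the number of rounds needed to meet a representation target with strategic candidates.

## 3 Model and metrics

We use the infinite-population form of the contest in [5]. Groups $G_1$ and $G_2$ have masses $1-\alpha$ and $\alpha$, where $\alpha\in(0,1)$. Valuations $v$ in $G_1$ have a density $p_1$ with support $[0,\bar v]$. Valuations in $G_2$ are distributed as $\rho v$, with $\rho\in(0,1)$, and have density $p_2$. We write $\mu$ for the valuation distribution of the whole population, and $\mathbb E$ for expectation over $v\sim p_1$.

There are $L$ rounds, **numbered backward**: round $L$ opens the process and round $1$ is the final. At the start of round $j$, each remaining agent learns an ability $a_j$ and chooses an effort $e_j\ge0$. She advances if $a_j+e_j$ reaches the cutoff $t_j$. Her payoff is her valuation if she passes every round, and zero otherwise, minus $\sum_j e_j$.

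Except in Theorem 4.4, abilities are independent draws from a log-concave density $p_a$ on $\mathbb R$, and do not depend on group or valuation.

Let $H(z)=\Pr[a\ge -z]$. An agent who values passing round $j$ at $V_j$ follows the threshold policy of [5]. She exerts $(t_j-a_j)_+$ if $V_j+a_j\ge t_j$, and nothing otherwise. Her *stake* $V_j$ and pass probability $q_j$ therefore satisfy

$$V_1=v,\qquad V_{j+1}=\mathbb E_a\big(V_j-(t_j-a)_+\big)_+=\int_0^{V_j}H(s-t_j)\,ds,\qquad q_j=H(V_j-t_j).\tag{1}$$

Put $Q_j=q_1\cdots q_j$ and $Q_0=1$. She is selected with probability $x(v)=Q_L(v)$. All these functions are Lipschitz and nondecreasing in $v$, and induction gives

$$V_{j+1}'=Q_j,\qquad V_{j+1}\le q_jV_j\le vQ_j.\tag{2}$$

The mass that passes round $j$ is $M_j=\int q_j\cdots q_L\,d\mu$, with $M_{L+1}=1$. We call $(t_1,\dots,t_L)$ a *pipeline* if every pass fraction $c_j=M_j/M_{j+1}$ lies in $(0,1)$. It is then an *equilibrium* of the process that keeps the top $c_j$ fraction in round $j$. For $L=1$ this is the market-clearing condition of [5, Theorem 4.1].

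**Metrics.** The group selection rates, the overall rate and the representation ratio are

$$\mathcal R_1=\mathbb E\,x(v),\qquad \mathcal R_2=\mathbb E\,x(\rho v),\qquad c=\int x\,d\mu,\qquad r_{\mathcal R}=\mathcal R_2/\mathcal R_1 .$$

Let $r^*(c)$ be the supremum of $r_{\mathcal R}$ over pipelines of rate $c$. Let $L^*(c,\tau)$ be the fewest rounds in a pipeline with rate $c$ and $r_{\mathcal R}\ge\tau$.

**Hazard rates.** For $p\in(0,1)$ define

$$I(p)=H'(H^{-1}(p)),\qquad J(p)=\frac{I(p)}p,\qquad K(p)=\frac{I(p)}{p(1-p)},$$

and set $I(1)=J(1)=0$. Thus $J(p)$ is the hazard rate of ability at the level exceeded with probability $p$.

Log-concavity makes $I$ positive and concave on $(0,1)$ [3]. Hence $J$ is nonincreasing and $\kappa:=\inf K$ is positive. Since $(\log H)'=J(H)$ almost everywhere on $\{H>0\}$,

$$H(z+d)\le H(z)\,e^{dJ(H(z))}\qquad\text{whenever } d\ge0 \text{ and } H(z)>0.\tag{3}$$

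We call $p_a$ *thin-tailed* if $J(0+)=\infty$. This includes the Gaussian density and all log-concave densities with bounded support. In the remaining case there is no collapse to repair, since (3) gives $r_{\mathcal R}\ge e^{-\bar vJ(0+)}$ in one round for every $c$.

## 4 Theoretical results: equilibrium and number of rounds for small $c$

We first check that choosing pass fractions is the same as choosing cutoffs.

**Theorem 4.1 (Unique equilibrium).** *For every $(c_1,\dots,c_L)\in(0,1)^L$, exactly one pipeline has these pass fractions.*

The number of rounds is governed by a recursion that depends only on $p_a$. For thin tails, $J$ is strictly decreasing. Indeed, if $J(p)=J(p')$ with $p<p'$, concavity of $I$ would give $J\le J(p)$ on $(0,p)$. So the following definition makes sense.

**Definition 4.1 (Depth).** Let $p_a$ be thin-tailed and let $J_0=J(1/2)$. For $s\in(0,1]$, define $g(s)\in(0,1/2]$ by $J(g(s))=J_0/s$. Put

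$$s_0=1,\qquad s_{i+1}=s_i\,g(s_i),\qquad N(c)=\min\{i:s_i\le c\}.$$

**Theorem 4.2 (Round complexity).** *Let $p_a$ be thin-tailed. Then $\tau^*=\lim_{c\to0}r^*(c)$ exists, and*

$$0<\tau^*\le \frac{\mathbb E\,e^{\kappa\rho v}}{\mathbb E\,e^{\kappa v}}<1.$$

*For every fixed $\tau\in(0,\tau^*)$,*

$$L^*(c,\tau)=N(c)+O(1)\qquad\text{as }c\to0 .$$

The bias, the valuations, the group sizes and the target affect only the additive constant. In particular, approaching the best possible ratio takes only constantly many more rounds than securing any positive ratio. Since $N(c)\to\infty$, no fixed number of rounds suffices.

**Corollary 4.3 (Explicit depths).** *Every thin-tailed $p_a$ has $N(c)\le\log_2\log(1/c)+O(1)$, with equality for uniform abilities. Gaussian abilities have $N(c)=\log^*(1/c)+O(1)$.*

Here $\log^* y$ is the number of logarithms needed to bring $y$ down to at most $1$.

Successive tests usually measure related skills. To capture this, let $a_j=\theta+\xi_j$. The agent knows $\theta\sim \mathcal N(0,\omega^2)$ from the outset and learns $\xi_j\sim \mathcal N(0,\sigma^2)$ when round $j$ starts. These variables are independent of each other, of group and of valuation. Pipelines and metrics are defined as before, after averaging over $\theta$.

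**Theorem 4.4 (Persistent Gaussian ability).** *Fix $p_1,\rho,\alpha,\omega,\sigma$. There is $\tau_0>0$ such that, for every fixed $\tau\in(0,\tau_0)$, as $c\to0$,*

$$L^*(c,\tau)=\begin{cases}\log^*(1/c)+O(1) & \text{if }\omega=0,\ \sigma>0,\\[2pt] (1+o(1))\log_2\log\log(1/c) & \text{if }\omega>0,\ \sigma>0,\\[2pt] \Theta\big(\sqrt{\log(1/c)}\big) & \text{if }\omega>0,\ \sigma=0.\end{cases}$$

**Key ideas in the proofs.** Round $j$ contributes $Q_{j-1}J(q_j)$ to the slope of $\log x$. A severe cut has a large hazard rate $J(q_j)$, but this is discounted by the chance $Q_{j-1}$ of surviving the later rounds. A cut is therefore harmless if those who pass it are still unlikely to be selected. Keeping every contribution bounded produces the recursion in Definition 4.1. The resulting pipelines open with their harshest cut.

Persistence adds an obstacle. Some rare agents have such high $\theta$ that they expect to pass all the later rounds, so their stakes in an early round are not discounted. Suppose the later cutoffs lie at most $b$ above the typical winner's $\theta$. Then such agents are rare by a factor exponential in $b^2$. An earlier cutoff at distance $b'$ rewards their effort by a factor exponential in $b'$. So $b'$ can be only about $b^2$, and the tower of the independent case gives way to repeated squaring.

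## 5 Analysis: metric behavior and pipeline design

**The uniform benchmark.** When valuations and abilities are uniform, the point of total exclusion can be found exactly.

**Proposition 5.1 (Exclusion threshold).** *Let $p_1$ and $p_a$ be uniform on $[0,1]$, and let $c\in(0,1)$. An $L$-round pipeline with rate $c$ and $r_{\mathcal R}>0$ exists if and only if*

$$c>2(1-\alpha)\Big(\frac{1-\rho}{2}\Big)^{2^L}.$$

The case $L=1$ is the threshold in [5, Section 7]. For $(\rho,\alpha)=(0.8,0.5)$, the thresholds for one, two and three rounds are $10^{-2}$, $10^{-4}$ and $10^{-8}$.

The gain is substantial at realistic rates. With the same parameters, take $(t_1,\dots,t_4)=(1,0.8,0.8,0.85)$. Recursion (1) reads $V_{j+1}=(1-t_j)V_j+V_j^2/2$, so

$$\mathcal R_1=V_5(1)\approx0.01302,\qquad \mathcal R_2=V_5(0.8)/0.8\approx0.00611 .$$

Hence $c\approx0.0096$ and $r_{\mathcal R}\approx0.47$. One round at this rate gives $r_{\mathcal R}=0$. On the other hand, $\kappa=4$ gives $\tau^*<0.55$, so rounds alone cannot meet the 80% rule as $c\to0$.

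**When is splitting safe?** Call an instance $(p_1,\bar v,\rho,\alpha)$ *ordered* if $p_1>0$ and $p_2/p_1$ is nonincreasing on $(0,\bar v)$. Uniform valuations have this property. Say that splitting *never hurts* under $p_a$ if, in every ordered instance, every pipeline has $r_{\mathcal R}$ at least that of the single round with the same rate. Define *never helps* by the opposite inequality.

**Theorem 5.2 (Effect of splitting).** *Let $p_a$ be log-concave.*

1. *Splitting never hurts if and only if*
$$q^2I(p)+pI(q)\le I(pq)\qquad\text{for all }p,q\in(0,1).\tag{4}$$
*It never helps if and only if the reverse inequality holds for all $p,q\in(0,1)$.*
2. *Both properties hold if and only if $p_a$ is logistic.*
3. *If $p_a$ is symmetric and not logistic, neither holds.*

For example, exponential abilities have $I(p)\propto p$, and splitting never helps. For uniform and Gaussian abilities, the effect depends on how the contest is split. Making every round mild turns out to be the worst choice.

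**Proposition 5.3 (Many mild rounds).** *Suppose $K(p)\to\infty$ as $p\to1$, as for uniform and Gaussian abilities. Fix $c\in(0,1)$ and define $t$ by $\mu([t,\bar v])=c$. Along any sequence of pipelines with rate $c$ and $\min_jc_j\to1$,*

$$r_{\mathcal R}\to\frac{\Pr_{p_1}[\rho v\ge t]}{\Pr_{p_1}[v\ge t]}.$$

*In an ordered instance, no pipeline of rate $c$ has a ratio below this limit.*

The limit is the ratio in [5, Theorem 4.2] for a contest in which ability plays no role.

## 6 Proof of Theorem 4.2: independent abilities

We prove three lemmas, then the lower bound on $L^*$, the upper bound on $L^*$, and the ceiling on $\tau^*$. By *Chebyshev's inequality* we mean that a nondecreasing function and a nonincreasing function of the same real random variable have nonpositive covariance.

### 6.1 Three lemmas

**Lemma 6.1 (Sensitivity to valuation).** *For all but finitely many $v$ with $x(v)>0$, we have $q_j'=Q_{j-1}I(q_j)$ and*

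$$\frac{x'}{x}=\sum_{j=1}^LQ_{j-1}J(q_j),\qquad \sum_{j=1}^LQ_{j-1}(1-q_j)=1-x .$$

*Proof.* Where $x>0$, each $V_j$ has derivative $Q_{j-1}>0$. On $\{H>0\}$ we have $H'=I(H)$, except possibly at the point where $H$ reaches $1$. Each $V_j-t_j$ meets that point at most once. The chain rule gives the formulas for $q_j'$ and $x'/x$. The last sum telescopes. ∎

**Lemma 6.2 (An insensitive valuation).** *For $\tau\in(0,1)$ there are $B,\delta>0$, depending only on $p_1,\rho,\alpha,\tau$, with the following property. Let $x:[0,\bar v]\to[0,1]$ be nondecreasing, with $\mathbb E\,x(\rho v)\ge\tau\,\mathbb E\,x(v)>0$, and let $c=\int x\,d\mu$. Then a set of $u\in[\delta,\bar v]$ of positive Lebesgue measure satisfies*

$$0<x(u)\le Bc\qquad\text{and}\qquad x'(u)\le Bx(u).$$

*Proof.* Choose $\delta_0>0$ with $\Pr_{p_1}[v<\delta_0]\le\tau/2$. By monotonicity and Chebyshev's inequality,

$$\mathbb E[x(\rho v);\,v<\delta_0]\le\mathbb E[x(v);\,v<\delta_0]\le\tfrac\tau2\,\mathbb E\,x(v).$$

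So $\mathbb E[x(\rho v);\,v\ge\delta_0]\ge\frac\tau2\mathbb E\,x(v)$. Hence some $v_0\ge\delta_0$ has $x(\rho v_0)\ge\frac\tau2x(v_0)>0$.

Let $\rho'=(1+\rho)/2$. On $[\rho v_0,\rho'v_0]$, the function $\log x$ increases by at most $\log(2/\tau)$. Its derivative is therefore at most $2\log(2/\tau)/((1-\rho)\delta_0)$ on a subset of positive measure. Every $u$ in this interval satisfies $u\ge\rho\delta_0$ and $x(u)\,\mu([\rho'\bar v,\bar v])\le c$. ∎

Call $D=V_{L+1}(\bar v)$ the *top stake* of a pipeline. The empty pipeline has $D=\bar v$ and $c=r_{\mathcal R}=1$.

**Lemma 6.3 (Adding an opening round).** *Take a pipeline with top stake $D$. Put in front of it a round whose cutoff $t$ satisfies $H(-t)=\beta\in(0,1)$. The result is a pipeline. Its rate and top stake are multiplied by factors in $[\beta,\beta e^{DJ(\beta)}]$, and $r_{\mathcal R}$ is multiplied by at least $e^{-DJ(\beta)}$.*

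*Proof.* The old functions $V_j$ and $q_j$ do not change. By (3), the new pass probability lies in $[\beta,\beta e^{DJ(\beta)}]$ for every $v$. Since $D=\int_0^{\bar v}x$, all the bounds follow.

Each old round still passes and eliminates positive masses, because the relevant integrands are multiplied by at least $\beta$. The new round eliminates a positive mass of agents with valuations near $0$. ∎

### 6.2 Lower bound

Consider an $L$-round pipeline with rate $c$ and $r_{\mathcal R}\ge\tau$. Take $B\ge J_0$ and $u$ from Lemma 6.2, avoiding the exceptional points of Lemma 6.1. At $u$ we have $Q_{j-1}J(q_j)\le B$ for every $j$.

Put $y_j=J_0Q_j(u)/B\in(0,1]$. Then $J(q_j)\le J_0/y_{j-1}$, so $q_j\ge g(y_{j-1})$ and

$$y_j\ge y_{j-1}\,g(y_{j-1}).$$

Fix an integer $m\ge0$ with $2^{-m}\le\min\{J_0/B,\,1/J_0\}$. Since $s_{i+1}\le s_i/2$, we have $s_m\le y_0$. The map $s\mapsto sg(s)$ is increasing, so $s_{m+L}\le y_L\le J_0c$. Hence $s_{L+2m}\le c$, which means $L\ge N(c)-2m$.

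### 6.3 Upper bound

For now, define $\tau^*=\limsup_{c\to0}r^*(c)$.

*Positivity.* Start from the empty pipeline and add rounds with $\beta=1/2$. The top stake evolves by the convex map $D\mapsto\int_0^DH(s-t)\,ds$. On $[0,\bar v]$ this map is at most $\gamma D$, where

$$\gamma=\frac1{\bar v}\int_0^{\bar v}H(s-t)\,ds<1 .$$

The exponents in Lemma 6.3 therefore sum to at most $E=J_0\bar v/(1-\gamma)$. After $L$ rounds, $c\le2^{-L}e^{E}$ and $r_{\mathcal R}\ge e^{-E}$. So $\tau^*>0$.

*The closing rounds.* Fix $\tau\in(0,\tau^*)$, and choose $\eta\in(0,1/10]$ with $\tau e^{2\eta}<\tau^*$. Every pipeline of rate $c_0$ has

$$D=\int_0^{\bar v}x(v)\,dv\le\int_0^{\bar v}\min\Big\{1,\frac{c_0}{\mu([v,\bar v])}\Big\}\,dv,$$

and the right side tends to $0$ with $c_0$. So we can fix a pipeline, of some rate $c_0$, with $r_{\mathcal R}\ge\tau e^{2\eta}$ and top stake $D_0\le\eta^2/J_0$. Its length does not depend on $c$.

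*The opening rounds.* Concavity and positivity of $I$ give $I(p)\le2I(p')$ for $p\le p'\le1/2$. Since $g(s)=sI(g(s))/J_0$, it follows that

$$g(\varepsilon s)\le2\varepsilon\,g(s)\qquad\text{for }\varepsilon,s\in(0,1].\tag{5}$$

Let $\eta_i=2^{-i}\eta$. At step $i=0,1,\dots$, add an opening round with $\beta_i=g(\eta_is_i)$. Write $D_i$ for the top stake after $i$ additions. We claim that $J_0D_i\le\eta_i^2s_i$.

This holds for $i=0$. If it holds for $i$, then by (5),

$$D_iJ(\beta_i)=\frac{J_0D_i}{\eta_is_i}\le\eta_i,\qquad \beta_ie^{\eta_i}\le2\eta_ie^{\eta_i}g(s_i)\le\frac{g(s_i)}4 .$$

Lemma 6.3 then gives the claim for $i+1$. It also shows that after $i$ additions the rate is at most $s_i$, while the ratio has lost a factor of at most $e^{2\eta}$ in total.

*Reaching the exact rate.* Given $c<c_0$, stop when the rate first falls to $c$ or below. This takes at most $N(c)$ additions. Now raise the last $\beta$ toward $1$. The rate moves continuously toward its previous value, which exceeds $c$, so some $\beta<1$ gives rate exactly $c$. Raising $\beta$ lowers $J(\beta)$, so we still have $r_{\mathcal R}\ge\tau$.

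Thus $L^*(c,\tau)\le N(c)+O(1)$. Moreover, $r^*(c)\ge\tau$ for all $c<c_0$, so the limit superior is a limit.

### 6.4 The ceiling on $\tau^*$

Since $J(q)\ge\kappa(1-q)$, Lemma 6.1 gives $x'\ge\kappa x(1-x)$ almost everywhere. Fix $u<\bar v$, and for small $c$ put

$$\kappa_c=\kappa\Big(1-\frac c{\mu([u,\bar v])}\Big)>0,\qquad\psi(v)=e^{\kappa_c\min\{v,u\}}.$$

On $[0,u]$ we have $x\le c/\mu([u,\bar v])$, so $x'\ge\kappa_cx$ there. Hence $x/\psi$ is nondecreasing on $[0,\bar v]$, and

$$x(\rho v)\le x(v)\frac{\psi(\rho v)}{\psi(v)}\le e^{\kappa(\bar v-u)}\,x(v)\,e^{-\kappa_c(1-\rho)v}.$$

Apply Chebyshev's inequality to $x/\psi$ and $e^{-\kappa_c(1-\rho)v}$, under the density proportional to $\psi p_1$. This gives

$$r_{\mathcal R}\le e^{\kappa(\bar v-u)}\,\frac{\mathbb E[\psi(v)e^{-\kappa_c(1-\rho)v}]}{\mathbb E\,\psi(v)}.$$

Let $c\to0$ and then $u\to\bar v$. This completes the proof of Theorem 4.2. ∎

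### 6.5 Proof of Corollary 4.3

By (5), $g(s)\le2s\,g(1)=s$. So $s_1=1/2$ and $s_{i+1}\le s_i^2$, which gives the general bound. For uniform abilities, $J(p)\propto1/p$. Then $g(s)=s/2$ and $s_i=2^{1-2^i}$.

For Gaussian abilities, $J(p)=\Theta(\sqrt{\log(1/p)})$ on $(0,1/2]$. Hence $u_i=1/s_i$ satisfies $\log u_{i+1}=\log u_i+\Theta(u_i^2)$. For large $i$ this yields both $u_{i+1}\ge\exp(u_i)$ and $u_{i+1}^3\le\exp(u_i^3)$. Therefore $N(c)=\log^*(1/c)+O(1)$. ∎

## 7 Proof of Theorem 4.4: persistent abilities

The case $\omega=0$ follows from Theorem 4.2 and Corollary 4.3.

Let $\Phi$ be the standard normal CDF, and put $\Lambda(b)=-\log\Phi(-b)$ and $\lambda=\Lambda'$. We use the standard facts that $\lambda$ is positive, increasing and 1-Lipschitz, and that $b\le\lambda(b)\le b_++1$.

In Sections 7.1 and 7.2, assume $\omega,\sigma>0$ and rescale so that $\sigma=1$. Given $\theta$, an agent faces the model of Section 3 with $H=\Phi$ and cutoffs $t_j-\theta$. Every cutoff vector is a pipeline. With $\varphi$ the density of $\theta$, we have

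$$x(v)=\int f(\theta)\,e^{Y(v,\theta)}\,d\theta,\qquad f(\theta)=\varphi(\theta)\exp\Big(-\sum_j\Lambda(t_j-\theta)\Big),$$

where $Y=\sum_j[\Lambda(t_j-\theta)-\Lambda(t_j-\theta-V_j)]$ measures the gain from effort. The properties of $\lambda$ give

$$\sum_jV_j\,\lambda(t_j-\theta-V_j)\le Y\le\sum_jV_j\,\lambda(t_j-\theta),\tag{6}$$

$$-L-\omega^{-2}\le(\log f)''\le-\omega^{-2}.\tag{7}$$

### 7.1 Upper bound under partial persistence

Let $\varepsilon=\min\{1,\,1/(128\bar v\omega^2)\}$ and $b_j=2^{2^{j-1}}/\varepsilon$. Then $b_1\ge2$ and $b_{j+1}=\varepsilon b_j^2\ge2b_j$. Given $L$ and a real number $b\le b_L$, put $d_j=b_j$ for $j<L$ and $d_L=b$. Choose the cutoffs

$$t_j=\theta^*+d_j,\qquad\text{where }\ \theta^*=\omega^2\sum_{j\le L}\lambda(d_j).$$

This choice makes $(\log f)'(\theta^*)=0$.

*Bounding the gain.* Write $\theta=\theta^*+k$ and $k_-=\max\{-k,0\}$. By (6),

$$Y\le\sum_j2b_jV_j+k_-\sum_jV_j .$$

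We always have $V_j\le\bar v$. For $j\ge2$, (2) also gives $V_j\le\bar v\,\Phi(k+\bar v-b_{j-1})$. For $k<0$ this bounds $\sum_jV_j$ by a constant, so the second term is $O(|k|)$. We split the first sum into three parts.

- The index $j=1$ contributes a constant.
- The indices $j\ge2$ with $b_{j-1}>2(|k|+\bar v)$ contribute at most $\sum_{j\ge2}2\bar vb_j\Phi(-b_{j-1}/2)$, which is a finite constant.
- The remaining indices have $b_j\le4\varepsilon(|k|+\bar v)^2$. Since the $b_j$ at least double, they contribute at most $16\varepsilon\bar v(|k|+\bar v)^2\le(|k|+\bar v)^2/(8\omega^2)$.

Hence $Y\le C+k^2/(4\omega^2)$, with $C$ independent of $L$, $b$ and $v$.

*Bounding the ratio.* By (7), the function $f(\theta^*+k)\,e^{k^2/(2\omega^2)}$ is log-concave with its maximum at $k=0$. So it is nonincreasing in $|k|$ on each half-line. Under the Gaussian weight $e^{-k^2/(2\omega^2)}$, the function $e^{k^2/(4\omega^2)}$ has mean $\sqrt2$ on each half-line. Chebyshev's inequality gives

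$$x(\bar v)\le\sqrt2\,e^C\int f=\sqrt2\,e^C\,x(0).$$

Thus $r_{\mathcal R}\ge\tau_0:=e^{-C}/\sqrt2$.

*Reaching the rate.* Take $b=b_L$. Since $\theta^*\ge0$, the rate is at most

$$\Pr[\theta+\xi_L\ge b_L-\bar v]=\Phi\Big(\frac{\bar v-b_L}{\sqrt{1+\omega^2}}\Big).$$

So the least $L$ for which the rate is at most $c$ satisfies $L\le\log_2\log\log(1/c)+O(1)$. For this $L$, let $b\to-\infty$. The rate moves continuously toward that of the construction with $L-1$ rounds, which exceeds $c$. Some $b$ therefore gives rate exactly $c$.

### 7.2 Lower bound under partial persistence

Consider any pipeline with $r_{\mathcal R}\ge\tau$. Constants below do not depend on $L$ or on the cutoffs.

Fix the valuation $u\ge\delta$ given by Lemma 6.2, and write $Y(\theta)=Y(u,\theta)$ and $w=fe^Y$. Let $\mathbb P$ be the law with density proportional to $w$. The selection probability given $\theta$ has a continuous derivative in $v$, bounded by $L$, so we may differentiate under the integral. Lemma 6.1 then shows that

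$$S(\theta)=\sum_jQ_{j-1}\,\lambda(t_j-\theta-V_j)$$

has $\mathbb P$-mean $x'(u)/x(u)\le B$.

*Choosing a typical winner.* Let $A\ge1$ be a large constant and put $k_j=(AL)^{2^j-1}$, so that $k_{j+1}=ALk_j^2$. By the Cauchy–Schwarz inequality, $\sqrt{w(\theta+k_j)w(\theta-k_j)}/w(\theta)$ has $\mathbb P$-mean at most $1$. The ratio $w(\theta-1)/w(\theta)$ has $\mathbb P$-mean $1$.

Since $\frac12+L\cdot\frac1{4L}+\frac18<1$, Markov's inequality yields a point $\theta$ with

$$S(\theta)\le2B,\qquad w(\theta+k_j)\,w(\theta-k_j)\le16L^2w(\theta)^2\ \ \text{for all } j\le L,\qquad w(\theta-1)\le8w(\theta).\tag{8}$$

Fix this $\theta$. By (6), the Lipschitz bound on $\lambda$, and $V_j\le\bar vQ_{j-1}$,

$$Y(\theta)\le\bar vS(\theta)+L\bar v^2\le Y_0:=2B\bar v+L\bar v^2 .$$

*The cutoffs are not far above $\theta$.* We claim that $t_j-\theta\le k_j-L$ for every $j$. For $j=1$, we have $t_1-\theta-u\le S(\theta)\le2B$, which suffices when $A$ is large.

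Suppose the claim holds up to some $j<L$, and consider an agent with persistent ability $\theta+k_j$. This exceeds each of $t_1,\dots,t_j$ by at least $L$. By (1) and $\Phi(L)\ge1-1/(2L)$, her stake satisfies $V_{j+1}\ge u\,\Phi(L)^j\ge\delta/2$. So (6) gives

$$Y(\theta+k_j)\ge\tfrac\delta2\,(t_{j+1}-\theta-k_j-\bar v).$$

By (7), $f(\theta+k_j)f(\theta-k_j)\ge f(\theta)^2e^{-(L+\omega^{-2})k_j^2}$. Combining these two bounds with (8) and $Y\ge0$ gives

$$\tfrac\delta2\,(t_{j+1}-\theta-k_j-\bar v)\le(L+\omega^{-2})k_j^2+2Y_0+2\log(4L).$$

Since $k_j\ge1$, we get $t_{j+1}-\theta+L\le A_0Lk_j^2$ for a constant $A_0$ independent of $A$ and $j$. Taking $A\ge A_0$ proves the claim.

*The point $\theta$ is not large.* The last inequality in (8) gives $f(\theta-1)\le8e^{Y_0}f(\theta)$. On the other hand,

$$\log\frac{f(\theta-1)}{f(\theta)}\ge\frac{2\theta-1}{2\omega^2}-\sum_j\lambda(t_j-\theta+1)\ge\frac{2\theta-1}{2\omega^2}-L(k_L+1).$$

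So $\theta\le O(Lk_L)$, and every cutoff is at most $T=A_1Lk_L$ for a constant $A_1\ge1$.

An agent whose persistent ability exceeds $T$ passes each round with probability at least $1/2$. Hence $c\ge2^{-L}\Phi(-T/\omega)$, and

$$\log(1/c)=O(T^2)=O\big((AL)^{2^{L+1}}\big).$$

Taking logarithms twice gives $L\ge(1-o(1))\log_2\log\log(1/c)$.

### 7.3 Full persistence

Let $\sigma=0$ and rescale so that $\omega=1$. Up to ties of measure zero, an agent is selected exactly when $\sum_j(t_j-\theta)_+\le v$. All other agents exert no effort.

For $v>0$, let $\theta(v)$ be the value of $\theta$ that gives equality. It is piecewise linear with slopes at most $-1/L$, and $x(v)=\Phi(-\theta(v))$. At a point $u$ from Lemma 6.2, away from the finitely many kinks,

$$B\ge\frac{x'(u)}{x(u)}\ge\frac{\lambda(\theta(u))}L\ge\frac{\theta(u)}L,\qquad\Phi(-\theta(u))\le Bc .$$

Therefore $L=\Omega(\sqrt{\log(1/c)})$.

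For the upper bound, take cutoffs $t\le t_L<\dots<t_1\le t+\bar v/L$, and translate them together with $t$ until the rate is $c$. Round $j$ eliminates agents with $\theta$ just below $t_j$ and sufficiently small valuations, so this is a pipeline. For every $v$,

$$\Phi(-t-\bar v/L)\le x(v)\le\Phi(-t+\bar v/L).$$

It follows that $t\le\bar v+\sqrt{2\log(1/c)}$ and

$$r_{\mathcal R}\ge\exp\Big(-\frac{2\bar v}L\,\lambda(t+\bar v)\Big).$$

This is at least $\tau$ for some $L=O(\sqrt{\log(1/c)})$. ∎

## 8 Omitted details from Sections 4 and 5

### 8.1 Proof of Theorem 4.1

Let $\Psi(z)=\mathbb E_a(a+z)_+$, so that $\Psi'=H$. Change variables bijectively by $\pi_1=t_1$ and $\pi_{j+1}=t_{j+1}+\Psi(-t_j)$. By (1), the quantities $z_j=V_j-t_j$ satisfy

$$z_1=v-\pi_1,\qquad z_{j+1}=\Psi(z_j)-\pi_{j+1}.$$

Each $z_j$ is convex in $\pi$, because $\Psi$ is convex and nondecreasing. Put $C_j=c_j\cdots c_L$, with $C_0=0$ and $C_{L+1}=1$, and define the convex function

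$$\Gamma(\pi)=\int\Psi(z_L)\,d\mu+\sum_{j=1}^LC_j\pi_j .$$

Its partial derivatives are $C_j-M_j$. So the equilibria are exactly its minimizers.

*Existence.* Let $P_m=\pi_m+\dots+\pi_L$ and $P_{L+1}=0$, and let $\bar a$ be the mean ability. From $\Psi(z)\ge\max\{0,\,z-|\bar a|\}$ we get $\Psi(z_L)\ge-P_m-L|\bar a|$ for every $m\le L+1$. Summation by parts gives

$$\Gamma(\pi)\ge\sum_{m=1}^{L+1}(C_m-C_{m-1})\big(P_m-\min_iP_i\big)-L|\bar a| .$$

The weights are positive and $P_{L+1}=0$. So $\Gamma\to\infty$ as $\|\pi\|\to\infty$, and a minimizer exists.

*Uniqueness.* Suppose there are two minimizers, and let $j$ be the smallest index at which they differ. Along the segment joining them, $\Gamma$ is constant. So the convex function $\Psi(z_L)$ is affine along it for $\mu$-almost every $v$, and by continuity for every $v\in[0,\bar v]$.

At the midpoint, the valuations with $q_{j+1}\cdots q_L>0$ form an interval. On it, $q_j$ is continuous with weighted average $c_j$. Fix $v$ in this interval with $q_j=c_j$, and work near the midpoint.

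If $i>j$ and $\Psi(z_i)$ is affine, then $z_i$ is concave, since $\Psi$ has a concave inverse where $\Psi'>0$. Being also convex, $z_i$ is affine, and hence so is $\Psi(z_{i-1})$. Descending from $i=L$, we find that $\Psi(z_j)$ is affine. But $z_j$ moves at a constant nonzero speed through a region where $\Psi$ is strictly convex. This is a contradiction. ∎

### 8.2 Proof of Proposition 5.1

Here $H(z)=\min\{1,(1+z)_+\}$ and $\mathcal R_1=V_{L+1}(1)$. Let $d_j=V_j(1)-V_j(\rho)\in[0,1]$.

If $\mathcal R_2>0$, then $q_j(\rho)>0$ for all $j$, that is, $V_j(\rho)-t_j>-1$. So (1) gives $d_{j+1}\ge d_j^2/2$. Hence $\mathcal R_1\ge d_{L+1}\ge2((1-\rho)/2)^{2^L}$. Since $c>(1-\alpha)\mathcal R_1$, the condition is necessary.

Conversely, take $(t_1,\dots,t_L)=s\cdot(1+\rho,1,\dots,1)$ with $s\in(0,1)$. Everyone reaches the final with positive probability. Valuations near $0$ can fail each round, and valuations near $\rho$ can pass the final. So this is a pipeline with $\mathcal R_2>0$. Its rate is continuous in $s$, tends to $1$ as $s\to0$, and tends to the stated threshold as $s\to1$. ∎

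### 8.3 Proof of Theorem 5.2

*A comparison principle.* In an ordered instance, $\ell=p_2/((1-\alpha)p_1+\alpha p_2)$ is bounded, nonincreasing and nonconstant. If two selection functions $x$ and $\tilde x$ have the same rate, then for any $v^*$,

$$\mathcal R_2-\tilde{\mathcal R}_2=\int(x-\tilde x)\big(\ell-\ell(v^*)\big)\,d\mu .\tag{9}$$

At a fixed rate, $r_{\mathcal R}$ is strictly increasing in $\mathcal R_2$. So if $x\ge\tilde x$ below some $v^*$ and $x\le\tilde x$ above it, then $x$ has the weakly larger ratio.

*Part 1.* Let $x$ come from a pipeline, and let $\tilde x(v)=H(v-t)$ be the single round with the same rate. By Lemma 6.1,

$$Q_j'=Q_{j-1}^2\,I(q_j)+q_j\,Q_{j-1}' .$$

Inequality (4) is an equality when $p=1$ or $q=1$. So under (4), induction gives $x'\le I(x)$ almost everywhere on $\{x>0\}$.

On the interval $\{0<x<1\}$, put $\zeta=H^{-1}(x)$, so that $0\le\zeta'\le1$. Extend $\zeta$ continuously, by constants, to $[0,\bar v]$. Then $x=H(\zeta)$ everywhere, and $\zeta(v)-(v-t)$ is nonincreasing. So $x-\tilde x$ is first nonnegative and then nonpositive. By (9), splitting never hurts.

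Under the reverse inequality, $\zeta(v)-(v-t)$ is nondecreasing on $\{0<x<1\}$. Also $x=0\le\tilde x$ to the left of that interval, and $x=1\ge\tilde x$ to its right. By (9), splitting never helps.

For the converses, suppose one of the two inequalities fails at $(p,q)$. Choose two rounds with $H(-t_2)=p$ and $H(-t_1)=q$. Then

$$\zeta'(0)=\frac{q^2I(p)+pI(q)}{I(pq)}\ne1 .$$

Take $p_1$ uniform, with $\bar v$ so small that $q_1,q_2\in(0,1)$ and $\zeta'-1$ keeps its sign on $[0,\bar v]$. Then $x-\tilde x$ vanishes at exactly one point and changes sign there. By (9), the pipeline is strictly worse than one round if $\zeta'(0)>1$, and strictly better if $\zeta'(0)<1$.

*Part 2.* If (4) is always an equality, exchanging $p$ and $q$ gives $q(1-q)I(p)=p(1-p)I(q)$. So $K$ is constant. This says $H'=\kappa H(1-H)$, which defines the logistic distribution. Conversely, $I(p)=\kappa p(1-p)$ gives equality in (4).

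*Part 3.* Inequality (4) can be written as

$$(1-pq)K(pq)\ge q(1-p)K(p)+(1-q)K(q).\tag{10}$$

The weights on the right sum to $1-pq$. So induction gives $K(q^m)\ge K(q)$ for all integers $m\ge1$.

Fix $q$. Write a small $s$ as $pq^m$ with $p\in[q^2,q]$, and apply (10) to the pair $(p,q^m)$. Since $K$ is bounded on $[q^2,q]$, we obtain $\liminf_{s\to0}K(s)\ge K(q)$.

If $p_a$ is symmetric, then $K(y)\ge K(y^{1/m})=K(1-y^{1/m})$ for every $y\in(0,1)$. Letting $m\to\infty$ gives $K(y)\ge K(q)$. As $y$ and $q$ are arbitrary, $K$ is constant. For the reverse of (4), apply the same argument to $-K$. ∎

### 8.4 Proof of Proposition 5.3

By Helly's selection theorem, every subsequence has a further subsequence along which $x$ converges pointwise to some $x_\infty$. Suppose $x_\infty(u)>0$, and let $u<u'<u''\le\bar v$.

Round $j$ eliminates a mass of at most $1-c_j$. It also eliminates a mass of at least $\mu([u,u'])\,x(u)\,(1-q_j(u'))$. Hence $\min_jq_j(u')\to1$.

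By Lemma 6.1 and the assumption on $K$, we have $x'\ge Mx(1-x)$ almost everywhere on $[u',u'']$, where $M\to\infty$ along the subsequence. Integrating gives

$$1\ge M\,(u''-u')\,x(u)\,(1-x(u'')),$$

so $x_\infty(u'')=1$. Thus $x_\infty$ steps from $0$ to $1$, and the rate forces the step to be at $t$. Dominated convergence gives the limit of $r_{\mathcal R}$. The final assertion follows from (9), with $\tilde x$ equal to this step function. ∎

## 9 Conclusion, limitations, and future work

The collapse of representation in a selective contest depends on how the selection is staged. When rounds test abilities that are at least partly new, a harsh opening cut followed by a few milder ones keeps the ratio bounded away from zero. This needs no extra seats and no use of group identity. There is a limit to what rounds achieve, and a long sequence of mild cuts can approach the worst possible outcome.

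We assume a continuum of agents, bounded valuations, and effort that does not carry over between rounds. If the institution announces its cutoffs, our formulas give exact expected selection rates at every population size. We do not analyze finite rank-based games. With persistent ability, our lower bounds cover every equilibrium, but we have not shown that the pass fractions in our constructions admit only one.

We have also not optimized the merit of those selected. Lower stakes in early rounds reduce effort there, and the trade-off between merit, representation and the number of rounds remains open. So does the exact value of $\tau^*$.

## References

[1] A. Agarwal, S. Agarwal, S. Assadi, S. Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*, 2017.

[2] A. Blum, K. Stangl, A. Vakilian. Multi stage screening: enforcing fairness and maximizing efficiency in a pre-existing pipeline. *FAccT*, 2022.

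[3] S. Bobkov. Extremal properties of half-spaces for log-concave distributions. *Annals of Probability* 24, 1996.

[4] A. Bower, S. Kitchen, L. Niss, M. Strauss, A. Vargas, S. Venkatasubramanian. Fair pipelines. *FAT/ML*, 2017.

[5] L. E. Celis, L. Huang, M. Sohoni, N. K. Vishnoi. Strategic costs of perceived bias in fair selection. arXiv:2510.20606, 2025.

[6] L. Cohen, S. Sharifi-Malvajerdi, K. Stangl, A. Vakilian, J. Ziani. Sequential strategic screening. arXiv:2301.13397, 2023.

[7] V. Emelianov, G. Arvanitakis, N. Gast, K. Gummadi, P. Loiseau. The price of local fairness in multistage selection. *IJCAI*, 2019.

[8] V. Emelianov, N. Gast, P. Loiseau. Fairness in selection problems with strategic candidates. arXiv:2205.12204, 2022.

[9] Q. Fu, J. Lu. The optimal multi-stage contest. *Economic Theory* 51, 2012.

[10] D. Fudenberg, T. Strzalecki. Dynamic logit with choice aversion. *Econometrica* 83, 2015.

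[11] M. Gradstein, K. Konrad. Orchestrating rent seeking contests. *Economic Journal* 109, 1999.

[12] J. Kleinberg, M. Raghavan. Selection problems in the presence of implicit bias. *ITCS*, 2018.

[13] K. Konrad, D. Kovenock. Multi-stage contests with stochastic ability. CEPR Discussion Paper 5844, 2006.

[14] D. Lagziel, E. Lehrer. Dynamic screening. arXiv:2204.13392, 2022.

[15] L. T. Liu, N. Garg, C. Borgs. Strategic ranking. arXiv:2109.08240, 2021.

[16] B. Moldovanu, A. Sela. Contest architecture. *Journal of Economic Theory* 126, 2006.

[17] W. Olszewski, R. Siegel. Large contests. *Econometrica* 84, 2016.

[18] S. Rosen. Prizes and incentives in elimination tournaments. *American Economic Review* 76, 1986.

[19] L. Valiant. Parallelism in comparison problems. *SIAM Journal on Computing* 4, 1975.
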